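# Ranking Inverter Controllers by Synchronization Cost in Proportional Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Droop control (DC) and virtual inertia (VI) can be ranked by their $\mathcal L_2$ synchronization cost when all machines are identical. We ask which rankings survive when machine ratings differ. For linearized lossless networks with proportional, strictly passive buses, we show that the worst ratio between the costs of two controllers, over all networks whose ratings differ by a factor of at most $\rho$, is $\rho^{\theta+o(1)}$. The exponent $\theta$ is a harmonic measure determined by two frequency loci. When $\theta=0$ and the baseline locus does not cross itself, we obtain a bus-by-bus bound with the best constant. At equal steady-state effort share, both VI and dynamic droop (iDroop) can be worse than DC by an unbounded factor. For VI without turbines, the exponent is exactly $1-\sqrt{m/(m+m_{\rm v})}$. We further show that one inequality decides whether connecting DC, VI, or lead iDroop can raise the cost at any bus of any proportional network. Finally, the frequency Nadir can be eliminated without such an increase if and only if the inertia exceeds the product of the turbine time constant and the turbine gain.

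## I. Introduction

Inverter controllers are usually selected for a representative machine and then installed in networks whose topology and generation mix keep changing. It is therefore useful to know when one controller is better than another on every network. We study this question for the synchronization cost of Paganini and Mallada [2], which measures how far bus frequencies stray from the system frequency after a step disturbance.

Jiang, Pates, and Mallada [1] prove that, for identical machines with turbines, VI has a lower cost than DC, and DC a lower cost than no inverter control. For unequal ratings they give bounds that differ by the spread $\rho$ of the ratings and do not order the controllers. In one of their simulations, VI is in fact slightly worse than DC. They also introduce iDroop, which can drive the cost of any fixed network to zero without changing the steady-state effort share. The formulas of [2], in turn, suggest that inertia has only a limited effect on the cost.

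Later work develops iDroop into frequency shaping control [3] and tunes it for damping ratio and convergence rate [4], [5]. Those quantities depend only on the closed-loop poles, whereas the cost at a bus also depends on how modes cancel there. Conditions for damping a forced oscillation without worsening any node are studied in [6], for a given system. To our knowledge, it has not been determined how badly a ranking by synchronization cost can fail, or when it cannot fail at all.

We answer both questions for the linear proportional model of [1] with strictly passive buses.

- For any two controllers, the worst cost ratio is $\rho^{\theta+o(1)}$, where $\theta$ is a harmonic measure (Theorem 1). The bounds of [1] give only an upper exponent of $1$.
- If $\theta=0$ and the baseline locus is simple, the comparison holds at each bus with a sharp constant (Theorem 2). Any change to such a baseline that keeps the steady-state gain and does not reduce inertia has $\theta>0$ (Corollary 1).
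- For DC, VI, and lead iDroop, we find exactly the tunings that never raise the cost at any bus relative to no inverter control (Theorem 5). We also find the inertia threshold at which this becomes compatible with Nadir elimination (Theorem 6).

These are worst-case statements. The networks that approach the exponent grow with $\rho$, and we do not claim that they are typical.

Several of our tools come from elsewhere. Treating the bus dynamics as a generalized frequency variable follows [7], and the sharp constant rests on a theorem of Elliott and Jury [8]. Power laws governed by harmonic measure are familiar in analytic continuation [9], [10]. Our examples combine Ganelius's rational Faber functions (see [11]) with a matrix construction of the type studied by Soules [12].

Section II sets up the model, and Section III proves the general comparison theorems. Section IV compares controllers with equal effort share, while Section V compares them with the uncontrolled system. Section VI gives illustrations and Section VII concludes.

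## II. Preliminaries

### A. Power System Model

We use the linearized lossless model of [1]. There are $n\ge2$ buses, coupled through the Laplacian $L_{\rm B}$ of a connected graph with positive line weights. Bus $i$ has a generator $\hat g_i(s)$ and an inverter $\hat c_i(s)$.

**Assumption 1 (Proportionality).** *There are ratings $f_i>0$ such that $\hat g_i=\hat g_{\rm o}/f_i$ and $\hat c_i=f_i\hat c_{\rm o}$.*

Write $F:=\operatorname{diag}(f_i)$. A *network* is a pair $(F,L_{\rm B})$, and its *spread* is $\max_if_i/\min_if_i$. The standard representative generator is
$$\frac1{\hat g_{\rm o}(s)}=ms+d+\frac{r_{\rm t}^{-1}}{\tau s+1},\tag{1}$$
with $m,d,\tau>0$ and $r_{\rm t}^{-1}\ge0$. The case $r_{\rm t}^{-1}=0$ is the model without turbines. The inverter laws DC, VI, and iDroop are, respectively,
$$\hat c_{\rm o}=-r_{\rm r}^{-1},\qquad \hat c_{\rm o}=-(m_{\rm v}s+r_{\rm r}^{-1}),\qquad \hat c_{\rm o}=-\frac{\nu s+\delta r_{\rm r}^{-1}}{s+\delta},$$
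with positive parameters. As in [1], SW denotes $\hat c_{\rm o}=0$, and $\check d:=d+r_{\rm r}^{-1}$.

A *design* $A$ is a choice of $y_A:=1/\hat g_{\rm o}-\hat c_{\rm o}$. Let $\mathbb H$ be the open right half-plane and $\xi$ the frequency variable.

**Assumption 2 (Strict passivity).** *For some $\mu_A>0$, the function $y_A(s)-\mu_As$ is real, rational, proper, and stable, and $\inf_\xi\operatorname{Re}y_A(j\xi)>0$.*

The four designs above satisfy Assumption 2. Both assumptions are in force unless stated otherwise. We define the effective damping $d_A$ and effective inertia $m_A$ by
$$y_A(j\xi)=d_A(\xi)+j\xi\,m_A(\xi).$$
These are bounded even rational functions, and $m_A(\infty)=\mu_A$.

### B. Performance Metrics

Apply a power step $u_0\in\mathbb R^n$. The system frequency is $\bar\omega:=\sum_if_i\omega_i/\sum_if_i$, and $\tilde\omega:=\omega-\bar\omega\mathbf 1$.

*1) Steady-state effort share.* For the laws above, the inverters cover the fraction $\mathrm{ES}=-\hat c_{\rm o}(0)/y_A(0)$ of the imbalance.

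*2) Nadir.* The system frequency is a multiple of the unit-step response of $1/y_A$ [2]. We call $A$ *Nadir-free* if this response never exceeds its final value.

*3) Synchronization cost.* Under design $A$, let
$$J_{A,i}:=\int_0^\infty\tilde\omega_i(t)^2\,dt,\qquad J_A:=\sum_iJ_{A,i}.$$
The cost vanishes exactly when $u_0$ is a multiple of $F\mathbf 1$, and we exclude such steps. For a baseline $A$ and an alternative $B$, define
$$R_{A,B}(\rho):=\sup\frac{J_B}{J_A},$$
where the supremum runs over all steps and all networks, of any size, with spread at most $\rho$. We call $B$ *harmless* relative to $A$ if $J_{B,i}\le J_{A,i}$ for every network, step, and bus.

Constants implied by $\lesssim$ and $\asymp$ may depend on the designs and on auxiliary exponents. They never depend on the network, the step, or $\rho$.

## III. Results

We first attach a curve to each design. We then construct networks on which two designs perform very differently, and show that the construction has the optimal exponent.

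### A. Loci and Harmonic Measure

Let $\phi_A(s):=sy_A(s)$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $F^{-1/2}L_{\rm B}F^{-1/2}$, with orthonormal eigenvectors $v_k$. Since $\hat\omega=(\phi_AF+L_{\rm B})^{-1}u_0$, the Laplace transform of $\tilde\omega$ is $X\circ\phi_A$, where
$$X(z):=F^{-1/2}\sum_{k\ge2}\frac{\tilde u_kv_k}{z+\lambda_k},\qquad \tilde u_k:=v_k^TF^{-1/2}u_0.\tag{2}$$
The function $X$ does not depend on the design, and it satisfies
$$(zF+L_{\rm B})X(z)=u_0-\frac{\mathbf 1^Tu_0}{\mathbf 1^TF\mathbf 1}F\mathbf 1.\tag{3}$$
For a scalar or vector function $G$, put
$$\|G\|_A^2:=\frac1{2\pi}\int_{\mathbb R}|G(\phi_A(j\xi))|^2d\xi.$$

**Lemma 1 (Modal cost).** *For $\lambda>0$, the function $1/(\phi_A+\lambda)$ is stable and $\|(z+\lambda)^{-1}\|_A^2\asymp1/\lambda$. Consequently, $J_{A,i}=\|X_i\|_A^2$ and*
$$\sum_if_iJ_{A,i}\asymp\sum_{k\ge2}\frac{\tilde u_k^2}{\lambda_k}=X(0)^TL_{\rm B}X(0).\tag{4}$$

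*Proof.* For $s\ne0$ in $\overline{\mathbb H}$ we have $\operatorname{Re}(y_A(s)+\lambda/s)>0$, so $H:=1/(\phi_A+\lambda)$ is stable. The Kramers–Kronig relation gives
$$\frac1\lambda=H(0)=-\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}H(j\xi)}{\xi}d\xi=\frac1\pi\int_{\mathbb R}d_A(\xi)|H(j\xi)|^2d\xi,$$
and $d_A\asymp1$. The rest follows from Parseval's identity and (2). ∎

The *locus* of $A$ is
$$\Gamma_A:=\phi_A(j\mathbb R)=\{-\xi^2m_A(\xi)+j\xi d_A(\xi):\xi\in\mathbb R\}.$$
It meets the real axis only at $0$. We call it *simple* if $\xi\mapsto\phi_A(j\xi)$ is injective. Let $\Omega_A$ be the component of $\mathbb C\setminus\Gamma_A$ that contains $(-\infty,0)$. For example, if $y_A=ms+d$, then $\Omega_A$ is the inside of a parabola.

Define $h_A$ to be $1$ on $(-\infty,0)$ and $0$ outside $\Omega_A$. On $\Omega_A\setminus(-\infty,0)$, let it be the bounded harmonic function with these boundary values, that is, the harmonic measure of the negative axis [13]. The function $h_A$ is continuous on $\mathbb C\setminus\{0\}$ and positive exactly on $\Omega_A$. Set
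$$\theta(A,B):=\sup_{z\in\Gamma_B\setminus\{0\}}h_A(z)\in[0,1].\tag{5}$$
Thus $\theta(A,B)>0$ if and only if $\Gamma_B$ enters $\Omega_A$.

The two ends of a locus are described by
$$\kappa_A:=\frac{m_A(0)}{d_A(0)^2},\qquad a_A:=\frac{d_A(\infty)}{2\sqrt{\mu_A}}.$$
We will also use the principal root $p_A(\xi):=\sqrt{\phi_A(j\xi)}$, which satisfies
$$\begin{aligned}p_A(\xi)&\sim e^{\pm j\pi/4}\sqrt{d_A(0)|\xi|}&&(\xi\to0^\pm),\\ p_A(\xi)&=a_A+j\sqrt{\mu_A}\,\xi+o(1)&&(|\xi|\to\infty).\end{aligned}\tag{6}$$

**Lemma 2 (Low- and high-frequency tests).**

1. *If $\kappa_B>\kappa_A$, then $\theta(A,B)>0$.*
2. *$\theta(A,B)\ge1-a_B/a_A$.*
3. *If $z\to0$ and $\arg z\to\pi/2+\vartheta$ with $0<\vartheta<\pi/2$, then $\liminf h_A(z)\ge2\vartheta/\pi$.*

*Proof.* Near $0$, the locus $\Gamma_A$ is a graph
$$\operatorname{Re}z=-\kappa_A(\operatorname{Im}z)^2+O((\operatorname{Im}z)^4),$$
and nearby points to its left belong to $\Omega_A$. This proves 1).

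For 2), assume $a_B<a<a_A$. By (6), the half-strip $\{0<\operatorname{Re}p<a,\ \operatorname{Im}p>T\}$ misses the curve $p_A$ for large $T$. There $h_A(p^2)$ dominates the harmonic measure of the left side, which tends to $1-\operatorname{Re}p/a$ as $\operatorname{Im}p\to\infty$. Evaluate along $p_B$ and let $a\to a_A$.

For 3), fix $0<\epsilon<\vartheta$. The sector $\{\pi/2+\epsilon<\arg z<\pi,\ |z|<r\}$ misses $\Gamma_A$ for small $r$. The same comparison gives $\liminf h_A\ge(\vartheta-\epsilon)/(\pi/2-\epsilon)$. Let $\epsilon\to0$. ∎

### B. Worst-case Networks

The next lemma finds a combination of modes that nearly cancels under $A$ but not under $B$.

**Lemma 3 (Cancelling modes).** *Let $0<\epsilon<\theta'<\theta(A,B)$. There is a compact interval $E\subset(-\infty,0)$ such that, for every large $\rho$, some function*
$$G(z)=\sum_{k=1}^M\frac{c_k}{z+\beta_k},\qquad c_k\in\mathbb R,\quad \beta_1>\dots>\beta_M>0,\tag{7}$$
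*with all $-\beta_k\in E$ satisfies*
$$M\lesssim\log\rho,\qquad c_k^2\lesssim\rho,\qquad\|G\|_A^2\lesssim\rho^{\epsilon},\qquad\|G\|_B^2\gtrsim\rho^{\theta'}.$$

*Proof.* Choose $z_0\in\Gamma_B$ with $h_A(z_0)>\theta'$. Let $h_E$ be the harmonic measure of $E$ in $\Omega_A\setminus E$. It dominates the harmonic measure of $E$ in $\Omega_A\setminus(-\infty,0)$, which increases to $h_A$ as $E$ exhausts the negative axis. We can therefore fix $E$, and a closed disc $\Delta\subset\Omega_A\setminus E$ centered at $z_0$, such that $h_E\ge\theta'$ on $\Delta$.

Since $\Gamma_A\cup\{\infty\}$ is connected, $\Omega_A$ is simply connected. Hence there is a conformal map $\Phi$ of $\Omega_A\setminus E$ onto an annulus $\{1<|w|<Q\}$ with $|\Phi|=Q^{h_E}$. Choose an integer $N$ with $Q^{2N}\asymp\rho$, so that $|\Phi^N|^2\asymp\rho^{h_E}$. For $0<t<1$, the level set $\Lambda_t:=\{h_E=t\}$ is an analytic Jordan curve around $E$. For $z\notin E$, define
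$$G_0(z):=\frac1{2\pi j}\oint_{\Lambda_t}\frac{\Phi(\zeta)^N}{z-\zeta}\,d\zeta,$$
using any $t$ for which $z$ lies outside $\Lambda_t$. Moving the contour to $\Lambda_\epsilon$ gives
$$|G_0(z)|\lesssim\frac{\rho^{\epsilon/2}}{1+|z|}\ \text{ on }\Gamma_A,\qquad G_0=\Phi^N+O(\rho^{\epsilon/2})\ \text{ on }\Delta.\tag{8}$$
Collapsing it onto $E$ gives $G_0(z)=\int_Ec(x)(z-x)^{-1}dx$ with $|c|\lesssim\sqrt\rho$.

We now discretize. Let $T_M$ be the Chebyshev polynomial of $E$, with $\max_E|T_M|=1$ and zeros $-\beta_k$. The Lagrange polynomials of these nodes are
$$\ell_k(x)=\frac1M\Big(1+2\sum_{l=1}^{M-1}T_l(-\beta_k)T_l(x)\Big),$$
so $|\ell_k|\le2$ on $E$. Put $c_k:=\int_Ec\,\ell_k\,dx$, which gives $|c_k|\lesssim\sqrt\rho$. With these coefficients, the interpolation error formula reads
$$G_0(z)-G(z)=\frac1{T_M(z)}\int_E\frac{c(x)T_M(x)}{z-x}\,dx.$$
The set $\Gamma_A\cup\Delta$ is at positive distance from $E$, so $|T_M|$ grows exponentially in $M$, uniformly on that set. Some $M\lesssim\log\rho$ thus makes the error $O(1/(1+|z|))$ there. Both norm bounds follow from (8), because $\phi_B(j\xi)\in\Delta$ on a fixed interval of $\xi$.

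The coefficients may still be complex. The Gram matrices of the functions $1/(z+\beta_k)$ are real in both norms, since they consist of inner products of real signals. Each squared norm therefore splits into the contributions of $(\operatorname{Re}c_k)$ and $(\operatorname{Im}c_k)$. Keep the part with the larger $B$-norm. ∎

Any such combination can be made to appear at a group of small machines.

**Lemma 4 (Realization).** *There is a constant $C_A$ such that, for every $G\ne0$ of the form (7) and every integer $\rho\ge1$,*
$$R_{A,B}(\rho)\ge\frac{\rho\|G\|_B^2}{\rho\|G\|_A^2+C_AM^4\beta_M^{-1}\sum_kc_k^2}.\tag{9}$$
*This remains true if the supremum defining $R_{A,B}$ is restricted to single-bus steps and networks with at most two distinct ratings.*

*Proof.* Let $N:=M+1$. Consider the orthonormal vectors
$$e_k:=\frac{(1,\dots,1,-k,0,\dots,0)^T}{\sqrt{k(k+1)}}\in\mathbb R^N,\qquad 1\le k\le M,$$
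with $k$ leading ones. The matrix $P_k:=\sum_{l\le k}e_le_l^T$ is the Laplacian of the complete graph on the first $k+1$ nodes, with weights $1/(k+1)$. Hence, with $\beta_{M+1}:=0$,
$$L:=\sum_k\beta_ke_ke_k^T=\sum_k(\beta_k-\beta_{k+1})P_k$$
is the Laplacian of a complete graph with all weights at least $\beta_M/N$. Put $v:=\sum_kc_k\sqrt{k(k+1)}\,e_k$. The first entry of $(zI+L)^{-1}v$ is $G(z)$.

Next we produce the input $v$ from a single bus. Let $\eta:=1/(N|v|)$, $w:=\mathbf 1/N+\eta v$, and $b:=\beta_M/4$. The entries of $w$ lie in $[0,2/N]$ and sum to one. Since $bw_iw_l<\beta_M/N$, the matrix
$$L_{\rm B}:=\begin{bmatrix}b&-bw^T\\-bw&L+bww^T\end{bmatrix}$$
is a connected Laplacian on nodes $0,\dots,N$. Give node $0$ rating $f$ and the others rating $1$, and apply a unit step at node $0$. Writing $X=(x_0,x)$ and $\alpha:=N/(N+f)$, equation (3) becomes
$$b(x_0-w^Tx)=\alpha-fzx_0,\qquad(zI+L)x=\alpha\eta v-fzx_0w.\tag{10}$$
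At $z=0$ this yields
$$X(0)^TL_{\rm B}X(0)=\alpha^2\big(b^{-1}+\eta^2v^TL^\dagger v\big)\le5/\beta_M.$$
By (4), in both norms,
$$f\|x_0\|^2+\|x\|^2\lesssim1/\beta_M.\tag{11}$$
In particular, $\|fx_0\|\to0$ as $f\to0$. The matrix $z(zI+L)^{-1}$ is bounded on both loci, so (10) shows that $x_1\to\eta G$ in both norms.

Finally, take $f=1/P$ with $P$ an integer. Split node $i$ into $n_i$ buses that share its rating equally, where $n_0=1$, $n_1=\rho P$, and $n_i=P$ otherwise. Share the weight of each line $\{i,l\}$ equally among the $n_in_l$ pairs of copies. The only ratings are now $1/P$ and $1/(\rho P)$. By (3), every copy of node $i$ has response $x_i$. Therefore
$$J/P=\rho\|x_1\|^2+\sum_{i\ge2}\|x_i\|^2+f\|x_0\|^2$$
for either design. Use (11), let $P\to\infty$, and note that $\eta^{-2}\le N^4\sum_kc_k^2$. ∎

### C. Generic Results for the Cost Ratio

We can now determine the growth of the worst ratio.

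**Theorem 1 (Exponent of the cost ratio).** *For any two designs satisfying Assumptions 1 and 2,*
$$\lim_{\rho\to\infty}\frac{\log R_{A,B}(\rho)}{\log\rho}=\theta(A,B).$$
*The limit is unchanged if only single-bus steps and networks with at most two distinct ratings are allowed.*

*Proof.* Write $\theta:=\theta(A,B)$. The function $R_{A,B}$ is positive and nondecreasing, which settles the lower bound when $\theta=0$. Otherwise, Lemmas 3 and 4 give
$$R_{A,B}(\rho)\gtrsim\frac{\rho^{\theta'}}{\rho^\epsilon+\log^5\rho}$$
for large integers $\rho$, whenever $0<\epsilon<\theta'<\theta$. It remains to show that $J_B\lesssim\rho^{\theta+2\epsilon}J_A$ for each $\epsilon>0$. We use a maximum principle, localized in frequency so that it can be integrated.

*Step 1: Setup.* Scaling $F$, $L_{\rm B}$, and $u_0$ together, we may assume $1/\rho\le f_i\le1$. For $p,w\in\mathbb H$, define
$$q(p):=\frac p{1+p},\qquad Z(p):=q(p)X(p^2),\qquad h(p):=h_A(p^2),$$
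$$Y(p):=|q(p)|^2\sum_{k\ge2}\frac{\tilde u_k^2}{|p^2+\lambda_k|^2},\qquad K(p,w):=\frac{|q(p)||q(w)|}{|p+\bar w|^2}.$$
By (2),
$$Y\le|Z|^2\le\rho Y.\tag{12}$$
Let $\mathcal C_A:=p_A(\mathbb R\setminus\{0\})$, and define $\mathcal C_B$ likewise. Neither curve meets the coordinate axes. By (6), on both curves,
$$\operatorname{Re}p\asymp\min(1,|\operatorname{Im}p|)\asymp|q(p)|.\tag{13}$$
With $d\ell_A:=d\xi/|q(p_A(\xi))|^2\asymp d\xi/\min(1,|\xi|)$, we have $2\pi J_A=\int|Z(p_A)|^2d\ell_A$, and similarly for $B$. Define the localized cost
$$I(w):=\int|Z(p_A)|^2K(p_A,w)\,d\ell_A.$$

Choose $\eta>0$ so small that
$$D:=\{p:\operatorname{Re}p>\eta\min(1,|\operatorname{Im}p|)\}$$
contains both curves and $h\ge1/(1+\epsilon)$ on $\Sigma:=\partial D\setminus\{0\}$. To see that this is possible, note that by (13) there is $c>0$ such that, for every real $t\ne0$, the right half-disc with center $jt$ and radius $c\min(1,|t|)$ misses $\mathcal C_A$. On that half-disc $h$ is harmonic, lies in $[0,1]$, and has boundary value $1$ on the diameter. Hence $1-h=O(\eta)$ on $\Sigma$.

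*Step 2: Boundary estimates.* Call $p$ and $p'$ *close* if $|p-p'|\lesssim\min(\operatorname{Re}p,\operatorname{Re}p')$. In that case $|p+b|\asymp|p'+b|$ uniformly over $\operatorname{Re}b\ge0$. Factoring $p^2+\lambda_k=(p+j\sqrt{\lambda_k})(p-j\sqrt{\lambda_k})$, we obtain
$$Y(p)\asymp Y(p'),\qquad K(p,w)\asymp K(p',w).\tag{14}$$

Fix $p_0=p_A(\xi_0)$ with $\xi_0\ne0$. For complex $|t|\le2$, put $\xi(t):=\xi_0+c't\min(1,|\xi_0|)$. Near the imaginary axis $|\phi_A'(s)|\lesssim1+|s|$, while $|\operatorname{Im}p_0^2|\asymp|\xi_0|$. A small constant $c'>0$, depending only on $A$, therefore ensures that
$$|\phi_A(j\xi(t))-p_0^2|\le\tfrac14|\operatorname{Im}p_0^2|.$$
Then $p(t):=\sqrt{\phi_A(j\xi(t))}$ is analytic and lies in the same quadrant as $p_0$. Dividing by $|p(t)+p_0|\ge|\operatorname{Im}p_0|$ gives $|p(t)-p_0|\le\frac12\operatorname{Re}p_0$. So $p(t)$ is close to $p_0$. On $0\le t\le1$ we also have $d\ell_A\asymp dt$.

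Integrating over this segment and using (12) and (14) gives $Y(p_0)K(p_0,w)\lesssim I(w)$. By (6) and (13), each point of $\Sigma$ is close to a point of $\mathcal C_A$ with the same imaginary part. Thus
$$Y(p)K(p,w)\lesssim I(w),\qquad p\in\mathcal C_A\cup\Sigma.\tag{15}$$

We also need a pointwise bound for $Z$ on $\mathcal C_A$. Let $g(t):=Z(p(t))$ and fix an integer $k\ge1/(2\epsilon)$. By (12), (14), and Cauchy's estimate, $|g^{(k)}|^2\lesssim\rho Y(p_0)$ on $[0,1]$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $k$ give, for $0<r\le1$,
$$|g(0)|^2\lesssim\frac1r\int_0^r|g|^2dt+r^{2k}\max_{[0,1]}|g^{(k)}|^2.$$
The constant is independent of $n$, as one sees by applying the scalar inequality to the component of $g$ along $g(0)$. Taking $r=\rho^{-\epsilon}$ and using (14) and (15), we get
$$|Z(p)|^2K(p,w)\lesssim\rho^\epsilon I(w),\qquad p\in\mathcal C_A.\tag{16}$$

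*Step 3: Maximum principle.* Fix $w\in\mathcal C_B$. The function
$$U(p):=\log\big(|Z(p)|^2K(p,w)\big)-(1+\epsilon)h(p)\log\rho$$
is subharmonic on $D\setminus\mathcal C_A$ and tends to $-\infty$ at $0$ and $\infty$. It is at most $\log(C\rho^\epsilon I(w))$ on $\mathcal C_A$ by (16), and on $\Sigma$ by (12) and (15). The same bound therefore holds at $w$. Since $K(w,w)\asymp1$ by (13) and $h(w)\le\theta\le1$,
$$|Z(w)|^2\lesssim\rho^{\theta+2\epsilon}I(w).\tag{17}$$

*Step 4: Integration.* Let $p\in\mathcal C_A$ and $x:=\operatorname{Re}p\lesssim1$. Splitting at $|\xi|=1$ and using (6) and (13),
$$\int K(p,p_B)\,d\ell_B\lesssim\int_0^1\frac{x\,d\xi}{\sqrt\xi\,(x+\sqrt\xi)^2}+\int_{\mathbb R}\frac{d\xi}{1+(\operatorname{Im}p-\sqrt{\mu_B}\,\xi)^2}\lesssim1.$$
Integrating (17) against $d\ell_B$ and exchanging the integrals yields $J_B\lesssim\rho^{\theta+2\epsilon}J_A$. ∎

**Remark 1 (Identical machines).** The upper bound uses the ratings only through (12). Take $F=I$ and multiply the entries of $X$ in a set $S$ of buses by $\sqrt\rho$. Writing $J_{A,S}:=\sum_{i\in S}J_{A,i}$, we obtain
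$$J_{B,S}\lesssim\rho^{\theta+\epsilon}\,(J_{A,S}+J_A/\rho)\qquad\text{for all }\rho\ge1.$$
When $\theta>0$, the network $(I,L)$ of Lemma 4, with $G$ from Lemma 3, $u_0=v$, and $S=\{1\}$, shows that $\theta$ cannot be lowered. So even among identical machines, $\theta$ measures how much $B$ can disturb buses that $A$ leaves quiet.

When the exponent vanishes and the baseline locus is simple, much more is true. We use the following known result. Let $\sigma:\mathbb H\to\mathbb H$ be analytic with $\sigma(s)/s\to a>0$ as $s\to+\infty$. Then $\operatorname{Re}\sigma(s)\ge a\operatorname{Re}s$ by the Julia–Carathéodory theorem, and $H\mapsto H\circ\sigma$ has norm exactly $a^{-1/2}$ on the Hardy space $\mathcal H_2(\mathbb H)$ [8, Proposition 2.2 and Theorem 3.1].

**Theorem 2 (Bus-by-bus comparison).** *Let $\Gamma_A$ be simple and $\theta(A,B)=0$, and put $a:=\sqrt{\mu_B/\mu_A}$. Then:*

1. *$J_{B,i}\le a^{-1}J_{A,i}$ for every network, step, and bus;*
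2. *$\lim_{\rho\to\infty}R_{A,B}(\rho)=a^{-1}$;*
3. *$y_B(0)\ge a\,y_A(0)$, with equality only if $\phi_B(s)\equiv\phi_A(as)$.*

*Proof.* By Lemma 1, $\psi_A:=1/(1+\phi_A)$ is analytic in $\mathbb H$ and continuous on $\overline{\mathbb H}\cup\{\infty\}$. It is injective on the boundary, so by the argument principle it maps $\mathbb H$ conformally onto the inside of a Jordan curve. The map $z\mapsto1/(1+z)$ sends $\Omega_A$ to the outside of that curve.

Since $\Gamma_B$ misses $\Omega_A$, the boundary values of $\psi_B:=1/(1+\phi_B)$ miss the outside. By the argument principle and the open mapping theorem, $\psi_B(\mathbb H)\subset\psi_A(\mathbb H)$. Hence $\sigma:=\psi_A^{-1}\circ\psi_B$ maps $\mathbb H$ into itself, is real on the positive axis, and satisfies $\phi_B=\phi_A\circ\sigma$. This identity gives
$$\lim_{s\to+\infty}\frac{\sigma(s)}s=a,\qquad\lim_{s\to0^+}\frac{\sigma(s)}s=\frac{y_B(0)}{y_A(0)}.$$
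Applying [8] to $H=X_i\circ\phi_A$ proves 1).

For 2), let $\rho\to\infty$ in (9). This gives $\lim R_{A,B}\ge\|G\|_B^2/\|G\|_A^2$ for every $G$ of the form (7), and hence also for complex coefficients. By [8], it suffices to show that the functions $G\circ\phi_A$ span a dense subspace of $\mathcal H_2$. Differentiation in $\beta$ shows that their closed span contains $\psi_A^k$ for all $k\ge1$. By Mergelyan's theorem, $(1+\phi_A(s))/(1+s)^k$ is a uniform limit of polynomials in $\psi_A$ for each $k\ge2$. The closed span thus contains $(1+s)^{-k}$ for all $k\ge2$. A function orthogonal to these has all derivatives of positive order equal to zero at $s=1$. It is constant, and so is zero.

For 3), the function $g(s):=\sigma(s)-as$ has nonnegative real part. Harnack's inequality gives $g(s)\ge sg(1)$ for $0<s\le1$. Therefore $y_B(0)/y_A(0)\ge a+g(1)$, and $g(1)=0$ forces $g\equiv0$. ∎

Theorems 1 and 2 give a graphical test. If $\Gamma_A$ is simple and $\mu_B\ge\mu_A$, then either $\Gamma_B$ stays out of $\Omega_A$ and $B$ is harmless, or it enters $\Omega_A$ and the worst ratio grows as a positive power of the spread.

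## IV. The Price of a Fixed Effort Share

We now compare controllers that take the same share of the imbalance. From here on the generator is (1).

### A. Arbitrary Controllers

**Corollary 1 (No uniform improvement).** *If $\Gamma_A$ is simple, $y_B(0)=y_A(0)$, $\mu_B\ge\mu_A$, and $y_B\not\equiv y_A$, then $\theta(A,B)>0$. The locus of DC is simple whenever $m\ge\tau r_{\rm t}^{-1}$ or $\check d\ge r_{\rm t}^{-1}/8$.*

*Proof.* If $\theta=0$, part 3) of Theorem 2 forces $a=1$ and $\phi_B=\phi_A$. For DC,
$$m_{\rm DC}(\xi)=m-\frac{\tau r_{\rm t}^{-1}}{1+\tau^2\xi^2},\qquad d_{\rm DC}(\xi)=\check d+\frac{r_{\rm t}^{-1}}{1+\tau^2\xi^2}.\tag{18}$$
Under the first condition, $\xi^2m_{\rm DC}(\xi)$ is strictly increasing for $\xi>0$. Under the second, $\xi d_{\rm DC}(\xi)$ is strictly increasing, because the derivative of $x/(1+x^2)$ has minimum $-1/8$. ∎

On each fixed network, [1, Theorem 8] decouples the synchronization cost from the effort share. Under either condition of Corollary 1, no single tuning that retains the inertia can improve on DC in this way on all networks at once.

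### B. Virtual Inertia

**Theorem 3 (VI versus DC).** *If VI and DC have the same $r_{\rm r}$, then*
$$\theta({\rm DC},{\rm VI})\ge1-\sqrt{\frac m{m+m_{\rm v}}}.$$
*Without turbines equality holds, whereas $\lim_{\rho\to\infty}R_{{\rm VI},{\rm DC}}(\rho)=\sqrt{1+m_{\rm v}/m}$.*

*Proof.* The inequality is part 2) of Lemma 2. Without turbines both loci are parabolas, and that of DC is the wider one. Theorem 2 then gives the last claim.

For the equality, let $k:=1+m_{\rm v}/m$. After rescaling $z$ and $\xi$, the loci of DC and VI are $-\xi^2+2j\xi$ and $-k\xi^2+2j\xi$. In the coordinates $\sqrt{1+z}=x+jt$, the upper half of $\Omega_{\rm DC}$ is the half-strip $0<x<1$, $t>0$. There
$$h_{\rm DC}=1-\frac2\pi\arctan\Big(\tan\frac{\pi x}2\,\tanh\frac{\pi t}2\Big),\tag{19}$$
since the right side equals $1+\frac2\pi\arg\cos\frac\pi2(x+jt)$ and has the required boundary values.

On $\Gamma_{\rm VI}$ we have $x^2(1+kt^2)=1+t^2$, so $k^{-1/2}<x<1$. Since $\sinh(\pi t/2)\ge t$,
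$$\tanh\frac{\pi t}2\ge\frac t{\sqrt{1+t^2}}=\frac{\sqrt{1-x^2}}{x\sqrt{k-1}}.$$
The product formulas for sine and cosine give
$$\frac{\sqrt{1-x^2}}x\tan\frac{\pi x}2=\frac\pi2\cdot\frac{1-x^2/4}{\sqrt{1-x^2}}\cdot\prod_{l\ge2}\frac{1-x^2/(2l)^2}{1-x^2/(2l-1)^2},$$
and each nonconstant factor on the right increases on $(0,1)$. Comparing with $x=k^{-1/2}$ shows that the argument of the arctangent in (19) is at least $\tan(\pi/(2\sqrt k))$. Hence $h_{\rm DC}\le1-k^{-1/2}$ on $\Gamma_{\rm VI}$. ∎

For identical machines without turbines, inertia has no effect on the cost [2]. With unequal ratings, the effect is strongly asymmetric. Dividing the inertia by four can at most double the cost, while multiplying it by four can raise the cost by a factor $\rho^{1/2+o(1)}$.

### C. Dynamic Droop

**Theorem 4 (iDroop versus DC).** *If iDroop and DC have the same $r_{\rm r}$ and $\nu\ne r_{\rm r}^{-1}$, then $\theta({\rm DC},{\rm iDroop})>0$. If $\nu>r_{\rm r}^{-1}$, then moreover*
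$$\liminf_{\delta\to0}\theta({\rm DC},{\rm iDroop})\ge\frac2\pi\arcsin\frac{\nu-r_{\rm r}^{-1}}{\nu+r_{\rm r}^{-1}+2d+2r_{\rm t}^{-1}}.\tag{20}$$

*Proof.* With $b:=\nu-r_{\rm r}^{-1}$, we have $y_{\rm iDroop}=y_{\rm DC}+bs/(s+\delta)$. If $b<0$, then $a_{\rm iDroop}<a_{\rm DC}$. If $b>0$, then $\kappa_{\rm iDroop}>\kappa_{\rm DC}$. In both cases Lemma 2 gives $\theta>0$.

For (20), fix $x>0$. As $\delta\to0$,
$$y_{\rm iDroop}(j\delta x)\to y_{\rm DC}(0)+\frac{b\,jx}{1+jx}.$$
These limits fill a semicircle whose largest argument is $\arcsin\big(b/(2y_{\rm DC}(0)+b)\big)$. Choose the maximizing $x$ and apply part 3) of Lemma 2 to $z=\phi_{\rm iDroop}(j\delta x)$. ∎

The right side of (20) tends to $1$ as $\nu\to\infty$. Thus letting $\delta\to0$ and then $\nu\to\infty$, which removes the cost on each fixed network, drives the worst-case exponent to its largest possible value. The two facts are consistent because the unfavorable networks depend on the tuning.

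## V. Harmless Inverter Control

Connecting inverters to an uncontrolled system raises $y(0)$, so Corollary 1 does not apply. We now determine how much dynamic action a given effort share permits. The baseline is SW, with the same generator.

### A. Tuning Region

Define the low-frequency inertia of the generator and of the inverter by
$$m_0:=m-\tau r_{\rm t}^{-1},\qquad m_{\rm c}:=\begin{cases}0&\text{for DC},\\m_{\rm v}&\text{for VI},\\(\nu-r_{\rm r}^{-1})/\delta&\text{for iDroop}.\end{cases}$$

**Theorem 5 (Harmless tunings).** *Let $B$ be DC, VI, or iDroop with $\nu\ge r_{\rm r}^{-1}$. Then $B$ is harmless relative to SW if and only if*
$$(1-\mathrm{ES})^2(m_0+m_{\rm c})\le m_0.\tag{21}$$
*If (21) fails, then $\theta({\rm SW},B)>0$. In particular, DC is harmless if and only if $m\ge\tau r_{\rm t}^{-1}$, whatever its gain.*

*Proof.* Write $A$ for SW and $\gamma:=1/(1-\mathrm{ES})=y_B(0)/y_A(0)>1$. Condition (21) says that $\kappa_B\le\kappa_A$. If it fails, Lemma 2 gives $\theta>0$, and $B$ is not harmless by Theorem 1.

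Suppose that (21) holds. Then $0\le m_{\rm c}\le(\gamma^2-1)m_0$, so $m_0\ge0$. By (18) with $d$ in place of $\check d$, for $\xi>0$ the function $m_A$ is positive and nondecreasing, and $d_A$ is nonincreasing. Hence $\Gamma_A$ is simple and
$$\Omega_A=\{-\xi^2m_A(\xi)+jt:\ \xi>0,\ |t|<\xi d_A(\xi)\}.$$
At every frequency, the inverter adds an effective inertia in $[0,m_{\rm c}]$ and an effective damping of at least $r_{\rm r}^{-1}=(\gamma-1)d_A(0)$. It follows that
$$m_A\le m_B\le\gamma^2m_A,\qquad d_B\ge\gamma d_A.$$
Given $\xi>0$, let $\xi'>0$ solve $\xi'^2m_A(\xi')=\xi^2m_B(\xi)$. The monotonicity of $m_A$ gives $\xi\le\xi'\le\gamma\xi$. Therefore
$$\xi'd_A(\xi')\le\gamma\xi d_A(\xi)\le\xi d_B(\xi),$$
which means that $\phi_B(j\xi)\notin\Omega_A$. By symmetry, $\theta=0$. Theorem 2 now applies, with $a\ge1$. ∎

### B. Nadir

The same threshold governs Nadir elimination, for controllers of any order.

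**Theorem 6 (Harmless Nadir elimination).**

1. *If $m\le\tau r_{\rm t}^{-1}$, every Nadir-free design $B$ satisfying Assumption 2 has $\theta({\rm SW},B)>0$.*
2. *If $m>\tau r_{\rm t}^{-1}$, the Nadir-free iDroop tuning $\delta=\tau^{-1}$, $\nu=r_{\rm r}^{-1}+r_{\rm t}^{-1}$ of [1, Theorem 9] is harmless relative to SW if and only if*
$$\mathrm{ES}\ge1-\sqrt{1-\tau r_{\rm t}^{-1}/m}.\tag{22}$$

*Proof.* Let $p_{\rm u}$ be the unit-step response of the stable, strictly proper function $1/y_B$. Then
$$\int_0^\infty\big(p_{\rm u}(\infty)-p_{\rm u}(t)\big)dt=\lim_{s\to0}\frac1s\Big(\frac1{y_B(0)}-\frac1{y_B(s)}\Big)=\kappa_B.$$
If $B$ is Nadir-free, the integrand is nonnegative, and it is positive near $t=0$. So $\kappa_B>0$. In case 1) we have $\kappa_{\rm SW}\le0$, and Lemma 2 applies. Case 2) is (21) with $m_{\rm c}=\tau r_{\rm t}^{-1}$. ∎

At or below the threshold, Nadir elimination therefore raises the synchronization cost by an arbitrarily large factor on suitable networks, whatever the effort share.

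### C. A Controller That Is Always Harmless

If Nadir elimination is not required, the proof of Theorem 2 suggests a local controller that works at any inertia. It does not need Assumption 1. Here $\bar\omega$ is the inertia-weighted average of the bus frequencies, as in [1].

**Corollary 2 (Harmless control without proportionality).** *Let each $y_i:=1/\hat g_i$ have the form (1), with its own parameters. For $\gamma>1$ and $T>0$, set*
$$\sigma(s):=s\,\frac{Ts+\gamma}{Ts+1},\qquad\hat c_i(s):=y_i(s)-\frac{\sigma(s)}s\,y_i(\sigma(s)).$$
*These controllers are proper and stable, keep the buses strictly passive, and have effort share $1-1/\gamma$. On every connected network and for every step, connecting them does not increase the cost at any bus.*

*Proof.* The function $\sigma(s)-s=(\gamma-1)s/(Ts+1)$ is bounded and has nonnegative real part on $\overline{\mathbb H}$. This gives properness and stability. The effort share follows from $\hat c_i(0)=(1-\gamma)y_i(0)$.

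With $\phi_i(s):=sy_i(s)$, we have $s(y_i-\hat c_i)=\phi_i\circ\sigma$. For $\xi>0$, the point $\sigma(j\xi)$ lies in the first quadrant and has imaginary part at least $\xi$. By (1),
$$\operatorname{Re}(y_i-\hat c_i)(j\xi)=\xi^{-1}\operatorname{Im}\phi_i(\sigma(j\xi))\ge d_i.$$
So the buses are strictly passive and the network is stable. Since the uncontrolled response is $\hat\omega=(\operatorname{diag}(\phi_i)+L_{\rm B})^{-1}u_0$, the controllers replace the transform of each $\tilde\omega_i$ by its composition with $\sigma$. Apply [8] with $a=1$. ∎

## VI. Numerical Illustrations

The values below come from closed-form expressions; no simulation is involved.

### A. A Small Network

Take a path of three nodes with unit ratings, line weights $b$, and no turbines. Apply a unit step at node 1, and split node 3 into $\rho$ equal machines as in Lemma 4. Each of them has response
$$X_3(z)=-\frac{1/2}{z+b}+\frac{1/6}{z+3b}.$$
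With total inertia $\mu$, the inner product of modes $\lambda$ and $\lambda'$ is $2\check d/[\mu(\lambda-\lambda')^2+2\check d^2(\lambda+\lambda')]$ [2, Proposition 3]. Hence
$$2\check d\,b\,J=\frac59+(\rho-1)\Big(\frac7{27}-\frac1{6(2+\mu b/\check d^2)}\Big).$$
The cost increases strictly with inertia for every $\rho\ge2$, because inertia weakens the cancellation between the two modes at the far end. For $mb=\check d^2$, $m_{\rm v}=2m$, and $\rho=31$, VI costs exactly $10\%$ more than DC.

### B. The Representative Icelandic Machine

The representative parameters in [1] are $m=0.0111$, $d=0.0014$, $\tau=4.59$, $r_{\rm t}=r_{\rm r}=748.97$, and $m_{\rm v}=0.022$. We consider the worst case over proportional networks built from this machine, rather than the Icelandic grid itself.

Theorem 3 gives $\theta({\rm DC},{\rm VI})\ge0.42$. The effort share is about $0.328$, and (21) allows $m_{\rm c}$ up to about $0.0060$. Thus DC is harmless, while VI exceeds the limit by a factor of more than three. The Nadir-free tuning sits almost on the boundary, since (22) requires an effort share of about $0.331$. With the original turbine droop $r_{\rm t}=374.49$, we have $\tau r_{\rm t}^{-1}\approx0.0123>m$, and no Nadir-free design satisfying Assumption 2 is harmless.

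## VII. Conclusions

For linear proportional networks with strictly passive buses, the worst ratio of two synchronization costs grows with the rating spread at an exponent given by the position of one locus relative to the other. At equal effort share, neither VI nor iDroop improves on DC for all such networks. Relative to no inverter control, inequality (21) identifies the harmless tunings of DC, VI, and lead iDroop, and harmless Nadir elimination is possible exactly when $m>\tau r_{\rm t}^{-1}$. Our lower bounds allow arbitrary network size and line weights. The worst ratio when these are constrained remains to be determined.
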